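\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\inner}[1]{\langle{#1}\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\piv}{piv}

\begin{document}
\title{Minimal Realizations of Linear Codes on Planar Graphs\\ with Symbols on the Boundary}
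\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Koetter--Vardy theory of minimal linear realizations from a single cycle to connected planar graphs with any number of cycles, provided that the symbols lie on the outer face.
Every realization on such a graph is at least as large, in each state space and each constraint code, as a labeling of the faces by sets of characteristic spans.
This bound is exact for regular codes, a class that contains all cyclic MDS codes and the generic codes with any given spans.
For almost all codes of length~$n$ over any finite field, it determines the state dimensions to within~$4\sqrt n$.
For interleaved regular codes the optimal dimensions are given by a linear program, and the cut-set bound is attainable on all of these graphs precisely when the spans define an involution.
For arbitrary codes, over fields above a polynomial size, the attainable dimensions depend only on the spans and on a matroid on them, and they cannot be improved by extending the field.
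Codes are assumed to have no word of weight one.
\end{abstract}

\section{Introduction}\label{S-Intro}
The cost of decoding a linear code by message passing is governed by the dimensions of the state spaces and constraint codes in its graphical realization.
A basic problem is therefore to determine, for a given code and a given graph, which dimensions are possible.
On a tree there is a canonical answer: one realization is smallest everywhere, and its dimensions are those of the cut-set bound~\cite{Fo01,FGL13}.

A single cycle already allows much smaller realizations~\cite{CFV99}, and there is no longer a unique minimal one.
Koetter and Vardy~\cite{KoVa03} associated $n$ characteristic spans and generators with an $[n,k]$ code, and showed that the minimal linear tail-biting trellises come from choices of~$k$ independent generators.
Their theory has been refined in~\cite{GLW11,CoBo14,Du15}.
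Gluesing-Luerssen and Forney~\cite{GLF13} approached the same case through reductions of trellis fragments.
They point out that the dual of a product trellis need not be a product trellis, and they name general graphs as the next step.

For graphs with several cycles, much less is available.
There are local necessary conditions for minimality~\cite{FGL13}, and there are lower bounds obtained from edge cuts and vertex cuts~\cite{WLK95,HaCh08,Ka09}.
We know of no published counterpart of the Koetter--Vardy theorem on such graphs, even for a cycle with one chord.

In this paper we treat all connected graphs that can be drawn in a disk with the symbols on the boundary.
Besides conventional and tail-biting trellises, these include ladders, wheels, and grids with symbols on the rim.
We label each face by a set of~$k$ characteristic spans, the labels of the faces along the boundary being prescribed.
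An edge or vertex then costs~$k$ minus the number of spans common to the labels around it.

Our main result, Theorem~\ref{T-Main}, has two halves.
Every realization of every code costs at least as much as some labeling, at all edges and vertices simultaneously.
Conversely, a labeling is realizable if each label indexes independent generators.
Hence the labelings describe the attainable dimensions exactly if any~$k$ characteristic generators are independent, in which case we call the code \emph{regular}.
Cyclic MDS codes, in particular cyclic Reed--Solomon codes, are regular, and so are the generic codes with any given spans.
Over an arbitrary finite field, including~$\F_2$, the labelings determine the state dimensions to within $4\sqrt n$ for all but an exponentially small fraction of the codes (Theorem~\ref{T-Random}).

When several codewords of a regular code are interleaved, the problem becomes a linear program of polynomial size (Theorem~\ref{T-LP}).
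This allows us to decide when the cut-set bound, which on a cycle gives the square-root bound, is attainable on every graph of our class.
For cyclic MDS codes it is so exactly at rate~$1/2$ (Theorem~\ref{T-Cut}).

For codes that are not regular, neither half of Theorem~\ref{T-Main} need be tight.
Nevertheless, two structural results hold for all codes once the field exceeds a polynomial size.
The attainable dimensions depend only on the characteristic spans and on the sets of spans that support independent codewords (Theorem~\ref{T-Inv}).
Moreover, they do not change when the field is extended (Theorem~\ref{T-Field}).

We make no use of product factorizations.
Instead, we encode a realization by one $k$-dimensional subspace of an $n$-dimensional space for each face.
In suitable coordinates the conditions on these subspaces involve only the spans, apart from one open condition that involves the code itself.
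The construction is related to the work of Postnikov~\cite{Po06} and of Muller and Speyer~\cite{MuSp17} on plabic graphs; we describe the relation in Section~\ref{S-Comp}.

\section{Codes, Plane Graphs, and Characteristic Spans}\label{S-Basics}
This section fixes the class of graphs and recalls the characteristic spans in a form that suits our purposes.

Let $\F$ be a field, and let $\cC\subseteq\F^n$ be a linear code of length $n\geq2$ and dimension $k\geq1$.
The coordinates are indexed by $\Z_n=\{0,\ldots,n-1\}$, and an \emph{arc} is a set of cyclically consecutive indices.
For $T\subseteq\Z_n$ we write $\F^T$ for the space of vectors supported in~$T$, and $\cC_T=\cC\cap\F^T$.
\emph{In all statements about realizations, the code is assumed to have no word of weight one.}
Such a word marks an unconstrained coordinate, which may be removed.

\begin{defi}\label{D-Plane}
A \emph{plane graph}~$G$ is a finite connected graph without loops, with~$n$ additional half-edges, drawn without crossings in a disk so that the half-edges end on the boundary circle in the order $0,\ldots,n-1$.
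Multiple edges are allowed.
The regions into which the disk is divided are the \emph{faces}.
The \emph{boundary face}~$f_i$ lies between the half-edges $i-1$ and~$i$.
The other faces are \emph{inner}, and their number is denoted by~$m$.
We write $F(e)$ and $F(v)$ for the sets of faces incident with an edge~$e$ and a vertex~$v$.
\end{defi}

A (linear, normal) \emph{realization} on~$G$ assigns a finite-dimensional state space~$\cS_e$ to each edge and a symbol $a_i\in\F$ to the half-edge~$i$.
To each vertex~$v$ it assigns a linear constraint code~$\cC_v$ on the incident states and symbols.
It realizes the code of all words $a=(a_i)$ for which there are states satisfying all constraints.
We call a pair of vectors $(\sigma,\kappa)$ \emph{attainable} for~$\cC$ on~$G$ if some realization of~$\cC$ satisfies
\[
  \dim\cS_e\leq\sigma_e\ \text{ for all edges } e,\qquad \dim\cC_v\leq\kappa_v\ \text{ for all vertices } v.
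\]
We call~$\sigma$ attainable if $(\sigma,\kappa)$ is attainable for some~$\kappa$.
As in~\cite{KoVa03,GLF13}, a realization is \emph{minimal} if its vector of state dimensions is componentwise minimal among the attainable ones.

To define the spans we unwrap the code, as is done in~\cite{Du15}.
For a finitely supported sequence $w\colon\Z\to\F$, let $\bar w\in\F^n$ be obtained by adding the entries in each residue class modulo~$n$.
Put $\tilde\cC=\{w\mid \bar w\in\cC\}$.
A nonzero sequence \emph{starts} and \emph{ends} at the first and last point of its support.
Let $\epsilon_t$ be the unit sequence at~$t$, and note that $\epsilon_j-\epsilon_{j+n}\in\tilde\cC$.

For each $j\in\Z$, choose $w_j\in\tilde\cC$ that starts at~$j$ with entry~$1$ and ends as early as possible, say at~$\pi(j)$.
We do this so that $w_{j+n}$ is the shift of~$w_j$.
Then $j\leq\pi(j)\leq j+n$ and $\pi(j+n)=\pi(j)+n$.
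The intervals $[j,\pi(j)]$ are the \emph{characteristic spans}, their images in~$\Z_n$ are denoted by~$J_j$, and the codewords $g_j=\bar w_j$, $j\in\Z_n$, are \emph{characteristic generators}.
The generators need not be unique, but~$\pi$ is determined by the numbers $\dim\cC_T$ for arcs~$T$.

The map~$\pi$ is injective: if $j<j'$ and $\pi(j)=\pi(j')$, then subtracting a multiple of~$w_{j'}$ would shorten~$w_j$.
By periodicity, $\pi$ permutes~$\Z$ and induces a permutation of~$\Z_n$.
Furthermore, repeatedly cancelling the first entry of a sequence shows that
\begin{equation}\label{e-basis}
  \{w_j\mid r\leq j\leq\pi(j)\leq r'\}\ \text{ is a basis of the sequences in $\tilde\cC$ supported in } [r,r'].
\end{equation}
Finally, let
\begin{equation}\label{e-Ii}
  I_i=\{\,j\bmod n\mid i\leq j\leq\pi(j)<i+n\,\}.
\end{equation}
These are the spans that do not pass from position $i-1$ to position~$i$.
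If $\pi(j)\not\equiv j\pmod n$, then $j$ is dropped in the step from $I_j$ to $I_{j+1}$, and it returns in the step from $I_{\pi(j)}$ to $I_{\pi(j)+1}$.

\section{Realizations as Systems of Subspaces}\label{S-Faces}
We now attach a subspace to each face of a realization.
We begin with the boundary faces, whose subspaces depend only on the code.

Let $\cQ=\F^n/\cC$ be the syndrome space, and let $h_i\in\cQ$ be the class of the $i$-th unit vector, with~$i$ read modulo~$n$.
Put
\[
  \cV=\cC\oplus\cQ,\qquad \cK=0\oplus\cQ,
\]
and let $\rho\colon\cV\to\cC$ be the projection, whose kernel is~$\cK$.
Thus $\dim\cV=n$.
For $0\leq i\leq n$ define the partial syndrome map $\Psi_i\colon\cC\to\cQ$ by $\Psi_i a=\sum_{0\leq t<i}a_th_t$, and let $\cP_i=\{(a,\Psi_ia)\mid a\in\cC\}$ be its graph.
Note that $\Psi_0=\Psi_n=0$.
Define
\[
  \theta\colon\tilde\cC\to\cV,\qquad \theta(w)=\Big(\bar w,\ \sum_{t\in\Z}\lfloor t/n\rfloor\, w(t)\,h_t\Big).
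\]
Shifting~$w$ by~$n$ adds the syndrome of~$\bar w$ to the second component, and so it does not change $\theta(w)$.
Hence $u_j=\theta(w_j)$ depends only on $j\in\Z_n$.
Clearly $\rho(u_j)=g_j$.
For $I\subseteq\Z_n$ let $\cV_I=\inner{u_j\mid j\in I}$.

\begin{lemma}\label{L-Basis}
The vectors $u_0,\ldots,u_{n-1}$ form a basis of~$\cV$.
The sequences in~$\tilde\cC$ supported in $[i,i+n)$ are mapped by~$\theta$ onto~$\cP_i$, and $\cP_i=\cV_{I_i}$.
In particular, $|I_i|=k$ and
\begin{equation}\label{e-sum}
  \sum_{j=0}^{n-1}(\pi(j)-j)=n(n-k).
\end{equation}
\end{lemma}
\begin{proof}
Let $0\leq i\leq n$.
Each $a\in\cC$ equals~$\bar w$ for exactly one~$w$ supported in $[i,i+n)$, and then $\theta(w)=(a,\Psi_ia)$.
With~\eqref{e-basis} this gives $\cP_i=\cV_{I_i}$.
The image of~$\theta$ contains $\cP_0=\cC\oplus0$ and the vectors $\theta(\epsilon_{t+n}-\epsilon_t)=(0,h_t)$, so~$\theta$ is onto.
Hence the~$n$ vectors~$u_j$ span~$\cV$ and form a basis.
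Finally, $j$ lies in exactly $n-(\pi(j)-j)$ of the sets $I_0,\ldots,I_{n-1}$, which gives~\eqref{e-sum}.
\end{proof}

\begin{defi}\label{D-System}
A \emph{face system} is a family of $k$-dimensional subspaces $\cX_f\subseteq\cV$, one for each face of~$G$, such that $\cX_{f_i}=\cP_i$ for all~$i$.
It \emph{fits} $(\sigma,\kappa)$ if, for all edges~$e$ and vertices~$v$,
\[
  \dim\bigcap_{f\in F(e)}\cX_f\geq k-\sigma_e,\qquad \dim\bigcap_{f\in F(v)}\cX_f\geq k-\kappa_v .
\]
It is \emph{transversal} if $\cX_f\cap\cK=0$ for all~$f$.
\end{defi}

We will use flows on~$G$.
Orient the edges arbitrarily and the half-edges inward.
Denote the faces on the two sides of~$e$ by $e^+$ and~$e^-$, where the same side (left or right) is always called positive, and where the half-edge~$i$ has $f_{i+1}$ on its positive side.
A \emph{flow} assigns elements~$\Phi_e$ of an abelian group to the edges and half-edges so that inflow equals outflow at each vertex.
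Contracting the boundary circle to a point turns~$G$ into a connected graph on the sphere.
By planar duality, the flows are therefore exactly the families
\begin{equation}\label{e-pot}
  \Phi_e=\Psi_{e^+}-\Psi_{e^-},
\end{equation}
where $f\mapsto\Psi_f$ is a function on the faces, unique up to an additive constant.

\begin{theo}\label{T-Faces}
A pair $(\sigma,\kappa)$ is attainable for~$\cC$ on a plane graph~$G$ if and only if some transversal face system fits $(\sigma,\kappa)$.
\end{theo}
\begin{proof}
Let a transversal face system be given.
Each~$\cX_f$ is the graph of a linear map $\Psi_f\colon\cC\to\cQ$, and $\Psi_{f_i}=\Psi_i$.
Define~$\Phi_e$ by~\eqref{e-pot}.
On the half-edge~$i$ this is the map $a\mapsto a_ih_i$.
Put $\cS_e=\im\Phi_e$.
For $a\in\cC$, list the states $\Phi_ea$ and the symbols~$a_i$ incident with~$v$, and let~$\cC_v$ consist of these lists.

Every word of~$\cC$ satisfies the constraints with the states $\Phi_ea$.
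Conversely, every element of~$\cC_v$ obeys
\begin{equation}\label{e-cons}
  \sum_{i\text{ at }v}a_ih_i=\sum_{e\text{ out of }v}s_e-\sum_{e\text{ into }v}s_e .
\end{equation}
If all constraints hold, then summing over~$v$ gives $\sum_ia_ih_i=0$, that is, $a\in\cC$.
Thus we have realized~$\cC$.
Moreover, $\dim\cS_e=\rk\Phi_e=k-\dim(\cX_{e^+}\cap\cX_{e^-})$.
Since there is no word of weight one, all~$h_i$ are nonzero.
Hence the list of~$a$ at~$v$ vanishes if and only if the vectors $\Psi_fa$, $f\in F(v)$, coincide.
It follows that $\dim\cC_v=k-\dim\bigcap_{f\in F(v)}\cX_f$.

Now let any realization of~$\cC$ be given.
Choose linear maps $\alpha_e\colon\cC\to\cS_e$ such that each $a\in\cC$ satisfies all constraints with the states $\alpha_ea$.
An element of $\bigoplus_v\cC_v$ specifies each symbol once and each state twice.
Let $\partial\colon\bigoplus_v\cC_v\to\bigoplus_e\cS_e$ record the state at the tail of each edge minus the state at its head.
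The linear map $\bigoplus_v\cC_v\to\cQ$ given by $\sum_ia_ih_i$ vanishes on $\ker\partial$, and so it factors through~$\partial$.
Restricting the factorization to a single summand, we obtain linear maps $\beta_e\colon\cS_e\to\cQ$ such that every element of~$\cC_v$ obeys~\eqref{e-cons} with $\beta_es_e$ in place of~$s_e$.

Therefore the maps $\Phi_e=\beta_e\alpha_e$, together with $a\mapsto a_ih_i$ on the half-edges, form a flow.
Write it in the form~\eqref{e-pot} with $\Psi_{f_0}=0$.
Then $\Psi_{f_i}=\Psi_i$, and the graphs~$\cX_f$ of the maps~$\Psi_f$ form a transversal face system.
We have $\rk\Phi_e\leq\dim\cS_e$.
The codewords whose chosen states and symbols at~$v$ all vanish form a subspace of codimension at most $\dim\cC_v$, and the maps~$\Psi_f$, $f\in F(v)$, agree on it.
Hence the system fits the dimensions of the realization.
\end{proof}

In the basis $(u_j)$, the notion of a face system depends only on the spans.
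The remaining information about the code is the position of~$\cK$.
This makes it possible to carry a realization from one code to another.

\begin{lemma}\label{L-Move}
Let $(\cX_f)$ be a face system for~$\cC$ that fits $(\sigma,\kappa)$.
Let~$\cC'$ be another $[n,k]$ code, and let $g'_j\in\cC'$ be words supported in the spans~$J_j$ of~$\cC$.
Suppose that the linear map $\rho'\colon\cV\to\cC'$ with $\rho'(u_j)=g'_j$ is injective on every~$\cX_f$.
Then $(\sigma,\kappa)$ is attainable for~$\cC'$.
\end{lemma}
\begin{proof}
We use primes for the objects attached to~$\cC'$.
Write $g'_j=\bar w'_j$ with $w'_j$ supported in $[j,\pi(j)]$, and define $\tau\colon\cV\to\cV'$ by $\tau(u_j)=\theta'(w'_j)$.
The first component of~$\tau$ is~$\rho'$, so each $\tau\cX_f$ is a $k$-dimensional complement of~$\cK'$.
If $j\in I_i$, then a shift of~$w'_j$ by a multiple of~$n$ is supported in $[i,i+n)$.
Lemma~\ref{L-Basis} gives $\tau\cP_i\subseteq\cP'_i$, and equality holds by dimension.
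Since~$\tau$ is injective on each~$\cX_f$, no intersection loses dimension.
Now apply Theorem~\ref{T-Faces} to the system $(\tau\cX_f)$.
\end{proof}

\section{Labelings and Minimal Realizations}\label{S-Label}
The simplest face systems consist of coordinate subspaces.
We show next that no realization is smaller than all of these.

\begin{defi}\label{D-Label}
A \emph{labeling} assigns a $k$-element set $L_f\subseteq\Z_n$ to each face, with $L_{f_i}=I_i$ for all~$i$.
It \emph{fits} $(\sigma,\kappa)$ if, for all edges~$e$ and vertices~$v$,
\[
  \Big|\bigcap_{f\in F(e)}L_f\Big|\geq k-\sigma_e,\qquad \Big|\bigcap_{f\in F(v)}L_f\Big|\geq k-\kappa_v .
\]
The \emph{defect} $\delta(\cC)$ is the least~$\delta$ such that, for some choice of characteristic generators, any~$k$ of them have rank at least $k-\delta$.
The code is \emph{regular} if $\delta(\cC)=0$.
\end{defi}

\begin{theo}\label{T-Main}
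Let~$\cC$ be a code over any field, and let~$G$ be a plane graph.
\begin{itemize}
\item[(a)] If $(\sigma,\kappa)$ is attainable, then some labeling fits $(\sigma,\kappa)$.
\item[(b)] Suppose that a labeling fits $(\sigma,\kappa)$ and that, for one choice of characteristic generators, $(g_j)_{j\in L_f}$ is linearly independent for every face~$f$. Then $(\sigma,\kappa)$ is attainable.
\item[(c)] If any labeling fits $(\sigma,\kappa)$, then the pair with entries $\sigma_e+2\delta(\cC)$ and $\kappa_v+m_v\delta(\cC)$ is attainable, where~$m_v$ is the number of inner faces at~$v$.
\end{itemize}
In particular, for a regular code $(\sigma,\kappa)$ is attainable if and only if some labeling fits it.
The state dimensions of its minimal realizations are then exactly the minimal vectors of the form $\big(|L_{e^+}\setminus L_{e^-}|\big)_e$.
\end{theo}
\begin{proof}
(a) For a subspace $\cX\subseteq\cV$, let $\piv(\cX)$ be the set of positions of the first nonzero coordinates, in the basis $u_0,\ldots,u_{n-1}$, of the nonzero vectors in~$\cX$.
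Then $|\piv(\cX)|=\dim\cX$, the map $\piv$ preserves inclusions, and $\piv(\cV_I)=I$.
Take a face system from Theorem~\ref{T-Faces} and put $L_f=\piv(\cX_f)$.
This is a labeling by Lemma~\ref{L-Basis}.
It fits $(\sigma,\kappa)$ because $\piv(\bigcap\cX_f)\subseteq\bigcap L_f$ for any set of faces.

(b) The subspaces $\cX_f=\cV_{L_f}$ form a face system that fits $(\sigma,\kappa)$.
It is transversal because $\rho(u_j)=g_j$, so Theorem~\ref{T-Faces} applies.

(c) Choose generators that attain the defect.
They span~$\cC$, so each label can be made independent by exchanging at most $\delta(\cC)$ of its elements.
The boundary labels need no change, since $\cP_i\cap\cK=0$.
Now apply~(b).
\end{proof}

All steps of this proof amount to Gaussian elimination.
Thus, given generators of defect zero, any realization can be replaced in polynomial time by one that comes from a labeling and in which no state space or constraint code is larger.

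\begin{cor}\label{C-MDS}
A cyclic MDS code is regular, with $\pi(j)=j+n-k$ and $I_i=\{i,\ldots,i+k-1\}$.
Hence its attainable pairs on a plane graph are exactly those fitted by a labeling with these boundary labels.
\end{cor}
\begin{proof}
No nonzero codeword vanishes on~$k$ consecutive positions.
Hence the shifts $x^jp(x)$ of the generator polynomial, normalized by $p(0)=1$, are characteristic generators with the stated spans.
The linear dependencies among them form the cyclic code generated by $(x^n-1)/p(x)$.
This is~$\cC^\perp$ with its coordinates reversed, and it has minimum distance $k+1$.
\end{proof}

With only one cycle, regularity is not needed, and we recover the description of the dimensions in~\cite[Thm.~5.5]{KoVa03}.

\begin{cor}\label{C-KV}
If $m=1$, then for every code and every choice of characteristic generators, each attainable pair is fitted by a labeling as in Theorem~\ref{T-Main}(b).
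\end{cor}
\begin{proof}
Let~$\cX$ be the subspace of the inner face in a transversal face system.
Expand the nonzero determinant of $\rho|_{\cX}$ by the Cauchy--Binet formula.
We find a $k$-set~$L$ such that $(g_j)_{j\in L}$ is independent and~$\cX$ projects injectively to the coordinates in~$L$.
Then $|L\cap I|\geq\dim(\cX\cap\cV_I)$ for all~$I$, so~$L$ may be used as the inner label.
\end{proof}

\begin{exa}\label{E-RS}
Consider a cyclic $[6,2]$ Reed--Solomon code over~$\F_7$, so that $I_i=\{i,i+1\}$.
Put symbol~$i$ at vertex~$i$ of a hexagon.
A two-element label meets at most four of the sets~$I_i$.
Hence every linear tail-biting trellis has at least $49$ states at some time, although the cut-set bound would allow~$7$ throughout.
Now add a chord between the vertices~$2$ and~$5$.
Give the label $\{0,2\}$ to the inner face adjacent to $f_0,f_1,f_2$, and the label $\{0,4\}$ to the one adjacent to $f_3,f_4,f_5$.
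Adjacent labels intersect, and so the code has a realization with~$7$ states on every edge.
\end{exa}

\begin{exa}\label{E-Swap}
The code $\inner{1010,0101}$ shows that neither (a) nor (b) has a converse in general.
Here $I_i=\{i,i+1\}$, $g_0=g_2$ and $g_1=g_3$, so the only independent labels are $I_0,\ldots,I_3$.
On the square, the inner label $\{0,2\}$ fits $\sigma\equiv1$.
No independent label does, and so $\sigma\equiv1$ is not attainable by Corollary~\ref{C-KV}.

Next take a ladder with three rungs and the symbols at its four corners.
Then $\sigma\equiv1$ is attainable, because the values $x,y$ on the two rails can be exchanged by the steps $x\leftarrow x+y$, $y\leftarrow x-y$, $x\leftarrow x-y$, one on each rung.
However, each inner face is adjacent to three boundary faces, and only one independent label meets all three of their labels.
The two labels obtained in this way are disjoint.
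Thus no labeling by independent sets fits $\sigma\equiv1$.
\end{exa}

\section{Generic and Random Codes}\label{S-Random}
In this section we show that regular codes exist for all spans, and that the defect is usually small even over~$\F_2$.
Words of weight one are permitted in the counting arguments.
We use the basis $(u_j)$ to identify~$\cV$ with~$\F^n$, so that~$\cK$ becomes the space of linear dependencies among $g_0,\ldots,g_{n-1}$.

\begin{lemma}\label{L-Param}
Fix the permutation~$\pi$ of some $[n,k]$ code over~$\F$.
The assignment $(\cC,(g_j))\mapsto\cK$ is a bijection from the $[n,k]$ codes with permutation~$\pi$, equipped with characteristic generators, to the subspaces of~$\F^n$ that are complementary to all $\F^{I_i}$.
\end{lemma}
\begin{proof}
Let~$\cK$ be such a subspace.
Define $\gamma\colon\F^n\to\F^n$ by letting $\gamma(u)_i$ be the $i$-th coordinate of the projection of~$u$ to $\F^{I_i}$ along~$\cK$.
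If $i\notin J_j$, then $j\in I_i$ and $j\neq i$, so $\gamma(u_j)_i=0$.
If $\pi(j)<j+n$, then $j\in I_j$, so $\gamma(u_j)_j=1$.
It follows that $\gamma(u_j)=\bar w$ for a sequence~$w$ that is supported in $[j,\pi(j)]$ and has entry~$1$ at~$j$.
When $\pi(j)=j+n$, this is arranged by adding a multiple of $\epsilon_j-\epsilon_{j+n}$.

The words $\gamma(u_j)$, $j\in I_0$, have distinct first positions and are therefore independent.
Hence $\im\gamma$ is an $[n,k]$ code and $\ker\gamma=\cK$.
The permutation of this code is pointwise at most~$\pi$, and so it equals~$\pi$ by~\eqref{e-sum}.
Thus the words $\gamma(u_j)$ are characteristic generators, which proves surjectivity.

Suppose that~$\cK$ comes from $(\cC,(g_j))$, and let $\rho(u)=a$.
The projection of~$u$ to~$\cP_i$ is $\theta(w)$, where~$w$ is supported in $[i,i+n)$ and $\bar w=a$.
In the expansion~\eqref{e-basis} of~$w$, the coefficient of~$w_i$ is~$a_i$.
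Hence $\gamma=\rho$, so~$\cK$ determines the generators and the code.
\end{proof}

Over the algebraic closure of~$\F$, the subspaces complementary to~$\F^I$ for \emph{all} $k$-sets~$I$ form a dense open subset of the Grassmannian.
In this sense the generic code with any given spans is regular.
Consequently, Theorem~\ref{T-Main}(a) is the strongest lower bound that holds over all fields and uses only the spans.

\begin{theo}\label{T-Random}
The fraction of the $[n,k]$ codes over~$\F_q$ with $\delta(\cC)\geq d$ is at most $4^{n+1}q^{-d^2}$, for every integer $d\geq1$.
In particular, all but a fraction $4^{1-n}$ of them have $\delta(\cC)<2\sqrt n$.
For these codes and every plane graph, each attainable~$\sigma$ is fitted by a labeling, and each~$\sigma$ fitted by a labeling becomes attainable when $4\sqrt n$ is added to its entries.
\end{theo}
\begin{proof}
Let~$B$ be the number of $[n,k]$ codes, which is also the number of subspaces $\cK\subseteq\F_q^n$ of dimension $n-k$.
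Call~$\cK$ \emph{bad} if $\dim(\cK\cap\F_q^I)\geq d$ for some $k$-set~$I$.
The space $\F_q^I$ has at most $4q^{d(k-d)}$ subspaces of dimension~$d$, and each of them lies in at most $q^{-kd}B$ of the spaces~$\cK$.
Hence there are at most $2^{n+2}q^{-d^2}B$ bad subspaces.

For a given~$\pi$, let $\ell_j=|\{t>j\mid\pi(t)<\pi(j)\}|$ and $\ell(\pi)=\ell_0+\cdots+\ell_{n-1}$.
We may add to~$w_j$ any sequence in~$\tilde\cC$ supported in the open interval $(j,\pi(j))$.
By~\eqref{e-basis} there are $q^{\ell_j}$ such sequences.
They give distinct words~$g_j$, since the interval has fewer than~$n$ points.
By Lemma~\ref{L-Param}, each code with permutation~$\pi$ and defect at least~$d$ therefore accounts for $q^{\ell(\pi)}$ bad subspaces, and different codes with this permutation account for different ones.
The fraction in question is thus at most $2^{n+2}q^{-d^2}\sum_\pi q^{-\ell(\pi)}$.

The numbers $\ell_0,\ldots,\ell_{n-1}$ determine~$\pi$.
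Indeed, $\pi(j)$ is the $(\ell_j+1)$-st smallest element of $\{\pi(t)\mid t\geq j\}$.
Removing these elements one after another shows that the periodic sequence $(\ell_j)$ determines the relative order of all values of~$\pi$.
It therefore determines~$\pi$ up to an additive constant, which is fixed by~\eqref{e-sum}.
We conclude that $\sum_\pi q^{-\ell(\pi)}\leq(1-1/q)^{-n}\leq2^n$.
This proves the first statement.
For the others, take $d=\lceil2\sqrt n\,\rceil$ and use Theorem~\ref{T-Main}.
\end{proof}

\section{Interleaving and the Cut-Set Bound}\label{S-LP}
We next allow several codewords to be realized together.
Let~$\cC^N$ be the direct sum of~$N$ copies of~$\cC$.
We place it on~$G$ by replacing each half-edge by~$N$ parallel ones, which carry the copies of that symbol in a fixed order.
Consider the following conditions on real numbers~$x_{f,j}$, where~$f$ is a face of~$G$ and $j\in\Z_n$:
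\begin{equation}\label{e-LP}
\begin{gathered}
  0\leq x_{f,j}\leq1,\qquad \sum_jx_{f,j}=k,\qquad x_{f_i,j}=1\ \text{ for } j\in I_i,\\
  \sum_j\min_{f\in F(e)}x_{f,j}\geq k-\sigma_e,\qquad \sum_j\min_{f\in F(v)}x_{f,j}\geq k-\kappa_v .
\end{gathered}
\end{equation}
With one auxiliary variable for each minimum, this is a system of linear inequalities of polynomial size.

\begin{theo}\label{T-LP}
Let~$G$ be a plane graph and let $(\sigma,\kappa)$ be rational.
If $(N\sigma,N\kappa)$ is attainable for~$\cC^N$ for some $N\geq1$, then~\eqref{e-LP} is feasible.
If~$\cC$ is regular, then the converse holds as well.
\end{theo}
\begin{proof}
The characteristic generators of the~$N$ copies are characteristic generators of~$\cC^N$.
We index them by pairs $(j,t)$, where~$t$ is the copy.
The boundary label of~$f_i$ consists of the pairs with $j\in I_i$.
The additional boundary faces between the copies of half-edge~$i$ touch no edge, and their labels contain all pairs with $j\in I_i\cap I_{i+1}$.
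They therefore impose no further condition.

If $(N\sigma,N\kappa)$ is attainable, take a labeling for~$\cC^N$ from Theorem~\ref{T-Main}(a).
The numbers $x_{f,j}=|\{t\mid(j,t)\in L_f\}|/N$ satisfy~\eqref{e-LP}.

Conversely, let~$\cC$ be regular and take a rational solution of~\eqref{e-LP} with common denominator~$N$.
For each~$j$ let~$A_j$ be an invertible $N\times N$ matrix, and let $U_j(r)$ be the span of its first~$r$ columns.
The subspaces
\[
  \cX_f=\bigoplus_j u_j\otimes U_j(Nx_{f,j})\ \subseteq\ \cV\otimes\F^N
\]
form a face system for~$\cC^N$ that fits $(N\sigma,N\kappa)$.
Transversality at~$f$ is the nonvanishing of a determinant, which is a polynomial in the entries of the matrices~$A_j$.

This polynomial is nonzero.
To see this, list the indices~$j$ in increasing order, each repeated $Nx_{f,j}\leq N$ times, and distribute the list cyclically among the~$N$ copies.
Every copy receives~$k$ distinct indices.
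Choose permutation matrices~$A_j$ so that $U_j(Nx_{f,j})$ is spanned by the unit vectors of the copies that received~$j$.
Then~$\cX_f$ is transversal by regularity.

The product of these polynomials and of all $\det A_j$ is thus nonzero at some point over a finite extension~$\E$ of~$\F$, say of degree~$r$.
By Theorem~\ref{T-Faces}, $(N\sigma,N\kappa)$ is attainable for $\cC^N\otimes\E$.
Viewing all spaces as vector spaces over~$\F$, we find that $(rN\sigma,rN\kappa)$ is attainable for $\cC^{rN}$.
\end{proof}

For an interleaved regular code, the least maximum or total dimension per copy, of the state spaces or of the constraint codes, can therefore be computed in polynomial time.

We compare this with the cut-set bound~\cite{WLK95,Fo01}.
For $T\subseteq\Z_n$ put
\[
  \lambda(T)=k-\dim\cC_T-\dim\cC_{\Z_n\setminus T}.
\]
This is the rank of the map $a\mapsto\sum_{i\in T}a_ih_i$ on~$\cC$, so~$\lambda$ is invariant under complementation and subadditive on disjoint unions.
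A vector $\sigma\geq0$ \emph{obeys the cut-set bound} if, for every vertex set~$W$, the sum of~$\sigma_e$ over the edges with exactly one end in~$W$ is at least $\lambda(T)$, where~$T$ is the set of symbols in~$W$.

It suffices to check the cuts whose two sides are connected: split~$W$ into its components, and then split the complement of each component.
For such cuts~$T$ is an arc, by planarity.
For an arc $T=[i,i')$, Lemma~\ref{L-Basis} and the remark after~\eqref{e-Ii} give
\begin{equation}\label{e-lambda}
  \lambda(T)=|I_i\setminus I_{i'}|=\tfrac12\,\big|\{j\in\Z_n\mid\text{exactly one of $j,\pi(j)$ lies in $T$}\}\big| .
\end{equation}

\begin{theo}\label{T-Cut}
For a regular code~$\cC$ the following are equivalent.
\begin{itemize}
\item[(i)] For every plane graph and every rational~$\sigma$ that obeys the cut-set bound, $N\sigma$ is attainable for~$\cC^N$ for some~$N$.
\item[(ii)] The permutation of~$\Z_n$ induced by~$\pi$ is an involution.
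\end{itemize}
For a cyclic MDS code these conditions hold if and only if $n=2k$.
\end{theo}
\begin{proof}
For numbers $x_{f,j}$ satisfying the first line of~\eqref{e-LP}, the condition at an edge~$e$ reads
\begin{equation}\label{e-l1}
  \sum_j|x_{e^+,j}-x_{e^-,j}|\leq2\sigma_e .
\end{equation}

(ii)~$\Rightarrow$~(i).
Place a unit demand between the symbols of each two-element orbit $\{j,\pi(j)\}$.
The theorem of Okamura and Seymour~\cite{OkSe81} states that demands on the outer face of a planar graph can be routed fractionally if the capacity of every cut is at least the demand that it separates.
Again it is enough to check cuts with connected sides, and by~\eqref{e-lambda} the capacities~$\sigma$ satisfy this condition.

Each simple path of the routing, extended by its half-edges~$j$ and~$\pi(j)$, divides the disk into two parts.
One contains the faces~$f_i$ with $j\in I_i$, and the other those with $\pi(j)\in I_i$.
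Let $x_{f,j}$ be the total weight of the paths for which~$f$ lies in the first part, and let $x_{f,\pi(j)}=1-x_{f,j}$.
A fixed point~$j$ has $\pi(j)=j+n$ and lies in no~$I_i$; for it we put $x_{f,j}=0$.
The first line of~\eqref{e-LP} holds, and the left side of~\eqref{e-l1} is at most twice the load on~$e$.
Now apply Theorem~\ref{T-LP} with $\kappa\equiv k$.

(i)~$\Rightarrow$~(ii).
We may assume $n\geq3$.
Put the symbols at the corners of a regular $n$-gon.
Draw its sides and the straight segments from~$\pi(j)$ to~$j$, and turn all crossings into vertices.
Let~$\sigma_e$ be half the number of indices~$j$ whose segment contains~$e$.
By~\eqref{e-lambda}, $\sigma$ obeys the cut-set bound.
Hence~(i) and Theorem~\ref{T-LP} provide a solution~$x$ of~\eqref{e-LP}.

For each~$j$ that is not fixed by~$\pi$, the numbers $y_{e,j}=x_{e^+,j}-x_{e^-,j}$ form a unit flow from corner~$\pi(j)$ to corner~$j$.
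For a fixed point they form a circulation.
Let $|e|$ denote Euclidean length.
Then $\sum_e|e|\,|y_{e,j}|$ is at least the length of segment~$j$, with equality only for the flow along that segment (the zero flow for a fixed point).
By~\eqref{e-l1}, the sum of these quantities over~$j$ is at most the total length of the segments.
So equality holds for every~$j$.
But $\sum_jy_{e,j}=k-k=0$ on every edge.
Hence every segment is also traversed in the opposite direction, and~$\pi$ is an involution.

The last statement follows from Corollary~\ref{C-MDS}.
\end{proof}

\section{Arbitrary Codes}\label{S-All}
Example~\ref{E-Swap} shows that a code which is not regular may have small realizations that come from no independent labeling.
One might therefore expect the attainable dimensions to depend on arithmetic properties of the code and the field.
In linear network coding, for instance, solvability can encode arbitrary systems of polynomial equations~\cite{DFZ08}.
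The next two theorems exclude such behavior on plane graphs over large fields.

Call a $k$-set $I\subseteq\Z_n$ \emph{admissible} for~$\cC$ if one can choose linearly independent words from the subcodes $\cC_{J_j}$, $j\in I$, one from each.
By Rado's theorem~\cite{Ra42}, this holds if and only if $\dim\sum_{j\in S}\cC_{J_j}\geq|S|$ for all $S\subseteq I$, and the admissible sets are the bases of a matroid.

\begin{theo}\label{T-Inv}
Let~$G$ be a plane graph with~$m$ inner faces, and let $|\F|>m+n$.
Let~$\cC$ and~$\cC'$ be $[n,k]$ codes over~$\F$ with the same characteristic spans, and suppose that every set admissible for~$\cC$ is admissible for~$\cC'$.
Then every pair attainable for~$\cC$ on~$G$ is attainable for~$\cC'$.
In particular, for codes over~$\F$ the attainable pairs depend only on the numbers $\dim(\cC_{T_1}+\cdots+\cC_{T_r})$ for arcs $T_1,\ldots,T_r$.
\end{theo}
\begin{proof}
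Take a transversal face system for~$\cC$.
Let $g'_j$ be a linear combination of a basis of $\cC'_{J_j}$ with indeterminate coefficients, using separate indeterminates for each~$j$.
Define~$\rho'$ as in Lemma~\ref{L-Move}.
Let $\Delta_I(\cX_f)$ be the maximal minors of a basis of~$\cX_f$ in the coordinates $(u_j)$.
After a basis of~$\cC'$ is chosen, the Cauchy--Binet formula gives
\[
  \det(\rho'|_{\cX_f})=\sum_{|I|=k}\Delta_I(\cX_f)\,\det(g'_j)_{j\in I}.
\]
The same formula for~$\rho$ shows that $\Delta_I(\cX_f)\neq0$ for some~$I$ that is admissible for~$\cC$, and hence for~$\cC'$.
The corresponding term above is a nonzero polynomial.
Different terms cannot cancel, because each monomial of the term~$I$ contains exactly one indeterminate for each $j\in I$ and no others.

The product of these determinants over all faces is therefore nonzero, and it has degree at most $m+n<|\F|$ in each indeterminate.
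Choose a point over~$\F$ where it does not vanish, and apply Lemma~\ref{L-Move}.
For the last statement, note that the given numbers determine both the spans and the admissible sets.
\end{proof}

\begin{theo}\label{T-Field}
Let~$G$ be a plane graph, let $(\sigma,\kappa)$ have nonnegative integer entries, and put $M=n+2\sum_e\sigma_e$.
Let~$\cC$ be a code over a field with $|\F|>4M^3$.
If $(\sigma,\kappa)$ is attainable for $\cC\otimes\E$ over some extension field~$\E$, then it is attainable for~$\cC$ over~$\F$.
\end{theo}

The proof is given in Appendix~\ref{S-App}.
It cuts one state dimension of an outer edge, which leaves a fragment that realizes a code of length $n+2$.
We place this longer code in a polynomially parametrized family over~$\F$, whose members yield~$\cC$ when the cut is closed.
Lemma~\ref{L-Move} shows that most members can be realized on the fragment.
Thus each step requires a choice from a finite list of linear conditions, after which a generic solution will do.

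\section{Comparison to KV-Trellises and Plabic Graphs}\label{S-Comp}
We now indicate which ingredients have appeared before.

On a single cycle there is one inner face.
Its map~$\Psi_f$ is, up to sign, the displacement matrix in the BCJR construction of Nori and Shankar~\cite{NoSh06}; see also~\cite{GLW11}.
Its label is the selection of characteristic generators in~\cite{KoVa03}.
On a general plane graph each face makes such a selection, and an edge pays for the disagreement between its two faces.

The permutation~$\pi$ is a bounded affine permutation in the sense of Knutson, Lam and Speyer~\cite{KLS13}, and the codes with given spans form an open positroid variety.
The sets~$I_i$ form a Grassmann necklace~\cite{Po06}.
Postnikov's plabic networks may be read as plane realizations with one-dimensional state spaces and with repetition and parity-check constraints.
He labels the faces of a reduced network by means of strands, and his passage from arbitrary networks with positive weights to reduced ones is a relative of Theorem~\ref{T-Main}(a).

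The twist studied by Muller and Speyer~\cite{MuSp17} corresponds to a particular choice of characteristic generators, and Lemma~\ref{L-Param} is akin to its invertibility.
For reduced plabic graphs with their strand labels, Theorem~\ref{T-Main}(b) is in essence contained in their main theorem; see also~\cite{AGPR19}.
The results above apply to arbitrary plane graphs, dimensions and constraint codes, and the spans of the code need not be tied to the graph.

Integrating a product of primal and dual solutions to a function on the faces is familiar from the dimer model~\cite{KLRR22}.
The change of~$\cK$ in Lemma~\ref{L-Move} resembles the dual conformal symmetry of planar scattering amplitudes~\cite{ABCGPT16}.
Satisfying one determinant condition for each face by a generic choice follows the algebraic approach to network coding~\cite{KoMe03}.

\section{Conclusion}
The characteristic spans of a code govern its linear realizations on every plane graph.
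They give a lower bound that is exact for regular codes and within $4\sqrt n$ of the true state dimensions for almost all codes.
For interleaved regular codes they reduce the minimization problem to linear programming.
Over large fields, the spans and their matroid determine the attainable dimensions of every code.

Several questions remain open.
We have no closed combinatorial description of the attainable pairs for codes that are not regular, and we give no efficient method for finding an optimal labeling without interleaving.
Our reductions act on a whole plane realization, so they do not decide the conjecture of~\cite{GLF13} on reduction by elementary steps.
Finally, the face potentials require the symbols to lie on one face, and other placements will need a different idea.

\appendix
\section{Proof of Theorem~\ref{T-Field}}\label{S-App}
We use induction on the number of edges plus $\sum_e\sigma_e$, for all codes and plane graphs simultaneously.
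The number~$M$ will never increase.
Write $\cC_\E=\cC\otimes\E$.

If~$G$ is a tree, then $(\cP_i)$ is the only face system.
The dimensions of its intersections do not change under field extension, and Theorem~\ref{T-Faces} gives the result.
If an edge on a cycle has $\sigma_e=0$, we delete it.
If some~$\sigma_e$ can be lowered while the pair remains attainable over~$\E$, we lower it.
We may thus assume that none of these cases occurs.
Then $1\leq m\leq\sum_e\sigma_e\leq M/2$, since the~$m$ edges outside a spanning tree lie on cycles.
Fix a realization of~$\cC_\E$ within the bounds $(\sigma,\kappa)$.
It has $\dim\cS_e=\sigma_e$ for all~$e$.

\medskip\noindent\underline{Step 1: cutting an edge.}
Some edge~$e$ separates an inner face from a boundary face, which we may number as~$f_0$.
This edge lies on a cycle, so we can write $\cS_e=\E\oplus\cS'$.
Keep~$\cS'$ on~$e$, and lead the $\E$-components at the two ends of~$e$ through~$f_0$ to the boundary as new half-edges.
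We obtain a plane graph~$G'$ with~$m$ inner faces.
Let~$\sigma'$ arise from~$\sigma$ by lowering~$\sigma_e$ by one; the value of~$M$ is unchanged.

The same constraint codes now realize a code $\cD\subseteq\E\times\E^n\times\E$.
We write its words as $(x,a,y)$, in the order of the half-edges, so that~$y$ and~$x$ are cyclically adjacent.
Then
\[
  \cC_\E=\{a\mid(x,a,x)\in\cD\text{ for some }x\}.
\]
If $(1,0,1)\in\cD$, we could trim~$\cS_e$ to~$\cS'$ without changing the code.
If $x=y$ on all of~$\cD$, or if~$\cD$ contains $(1,0,0)$ or $(0,0,1)$, then~$\cC_\E$ is the projection of~$\cD$ on the middle part.
In that case we could delete the $\E$-component from both adjacent constraint codes.
Either operation lowers $\dim\cS_e$ and enlarges no constraint code, so these cases are excluded.

A word of weight one in the middle part would belong to~$\cC_\E$.
Hence~$\cD$ has no word of weight one.
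Moreover, the words with $x=y$ form a subspace of codimension one,
\[
  \cD_0=\{(\varphi^*(a),a,\varphi^*(a))\mid a\in\cC_\E\},
\]
where~$\varphi^*$ is a linear functional on~$\cC_\E$.

\medskip\noindent\underline{Step 2: a family of codes over $\F$.}
Choose $(x^*,b^*,y^*)\in\cD\setminus\cD_0$.
If~$\cD$ has words with $x\neq0=y$, choose one of these for which~$b^*$ ends as early as possible.
If~$\cD$ has words with $x=0\neq y$, consider one whose middle part starts as late as possible.
Up to a scalar it equals
\[
  (x^*,b^*,y^*)-(\varphi^*(c^*),c^*,\varphi^*(c^*))
\]
for some $c^*\in\cC_\E$, and so $x^*=\varphi^*(c^*)$.
If there is no such word, put $c^*=0$.

Let $z=(\varphi,b,c,x,y)$ range over $\mathrm{Hom}(\cC,\F)\times\F^n\times\cC\times\F\times\F$.
Define $\xi(z)=\varphi(c)$ if~$\cD$ has words with $x=0\neq y$, and $\xi(z)=x$ otherwise.
Consider the $\F$-linear conditions
\[
  \varphi(\cC_T)=0,\qquad b\in\cC+\F^T,\qquad b\in\F^T,\qquad b-c\in\F^T,\qquad y=0\qquad(T\subseteq\Z_n).
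\]
Let~$\Lambda$ be the subspace defined by those of them that $z^*=(\varphi^*,b^*,c^*,x^*,y^*)$ satisfies over~$\E$.
Then $z^*\in\Lambda\otimes\E$.

Let $\Gamma(z)$ be the matrix whose rows are $(\varphi(a),a,\varphi(a))$, for~$a$ in a basis of~$\cC$, and $(\xi(z),b,y)$.
Its entries are polynomials on~$\Lambda$ of degree at most two, and $\Gamma(z^*)$ generates~$\cD$.
For $z\in\Lambda$ let $\cD(z)$ be its row space over~$\F$.
Suppose that $\xi(z)\neq y$.
Then $\cD(z)$ has dimension $k+1$, and equating its two outer coordinates yields~$\cC$.
We claim that also
\begin{equation}\label{e-arcs}
  \dim\cD(z)_J\geq\dim\cD_J\quad\text{for every arc $J$ of the $n+2$ coordinates.}
\end{equation}

Let~$T$ be the set of middle coordinates in~$J$.
We first compare the subspaces of words with equal outer coordinates.
If~$J$ contains both outer positions, then both subspaces have dimension $\dim\cC_T$.
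Otherwise they are given by the kernels of~$\varphi$ on~$\cC_T$ and of~$\varphi^*$ on $\cC_T\otimes\E$.
The first kernel is at least as large as the second, since~$\varphi$ vanishes on~$\cC_T$ whenever~$\varphi^*$ does.

It remains to show that if~$\cD_J$ contains a word with unequal outer coordinates, then so does $\cD(z)_J$.
There are three cases.
\begin{itemize}
\item If~$J$ contains both outer positions, then $b^*\in\cC_\E+\E^T$. Hence $b\in\cC+\F^T$, which provides the required word.
\item If~$J$ contains only the first outer position, then~$T$ is an initial segment of $0,\ldots,n-1$. Our choice of~$b^*$ gives $y^*=0$ and $b^*\in\E^T$. Hence $(\xi(z),b,0)\in\cD(z)_J$.
\item If~$J$ contains only the last outer position, then~$T$ is a final segment. Our choice of~$c^*$ gives $b^*-c^*\in\E^T$, and $\xi(z)=\varphi(c)$. Hence $(0,b-c,y-\xi(z))\in\cD(z)_J$.
\end{itemize}
This proves~\eqref{e-arcs}.

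\medskip\noindent\underline{Step 3: moving the realization.}
In this step $J_j$, $g_j$ and~$u_j$ refer to the code~$\cD$.
By Theorem~\ref{T-Faces}, $\cD$ has a transversal face system $(\cX_f)$ on~$G'$ that fits $(\sigma',\kappa)$.
Write $g_j=t_j^*\,\Gamma(z^*)$ with $t_j^*\in\E^{k+1}$.

Among the columns of $\Gamma(z^*)$ outside~$J_j$, choose a nonsingular square submatrix of maximal size.
Let $\mu_j(z)$ be the corresponding minor of $\Gamma(z)$, an empty minor being~$1$.
Define a row vector $t_j(z)$ as follows.
Its entries for the rows outside the submatrix are those of $\mu_j(z)\mu_j(z^*)^{-1}t_j^*$.
Its other entries are chosen so that it annihilates the selected columns of $\Gamma(z)$.
By Cramer's rule, $t_j(z)$ is polynomial of degree at most $2(k+1)$, and $t_j(z^*)=t_j^*$.

If $z\in\Lambda$ satisfies $\xi(z)\neq y$ and $\mu_j(z)\neq0$, then~\eqref{e-arcs} shows that the selected columns span all columns of $\Gamma(z)$ outside~$J_j$.
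In that case $g'_j=t_j(z)\Gamma(z)$ is a word of $\cD(z)\otimes\E$ supported in~$J_j$.

Now form the product of the following polynomials, none of which vanishes at~$z^*$:
\begin{itemize}
\item $\xi(z)-y$ and the $n+2$ minors $\mu_j(z)$;
\item for each of the two outer positions, a maximal minor of $\Gamma(z)$ that omits this column and is nonzero at~$z^*$ (it exists because~$\cD$ has no word of weight one);
\item for each of the $m+n+2$ faces, the determinant of the map $\cX_f\to\E^{k+1}$ induced by $u_j\mapsto t_j(z)$.
\end{itemize}
Since $k+1\leq n+2\leq M$, $m\leq M/2$ and $M\geq4$, the product has degree at most
\[
  2+2M(M+2)+\tfrac32M\cdot2M^2\leq4M^3<|\F|.
\]
A nonzero polynomial over~$\E$ of degree less than~$|\F|$ cannot vanish at all points with coordinates in~$\F$.
So the product is nonzero at some $z\in\Lambda$.

For this~$z$, the code $\cD(z)$ has no word of weight one.
The two maximal minors exclude such a word at the outer positions, and one in the middle part would lie in~$\cC$.
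Lemma~\ref{L-Move}, applied over~$\E$, shows that $(\sigma',\kappa)$ is attainable for $\cD(z)\otimes\E$ on~$G'$.
By induction it is attainable for $\cD(z)$ over~$\F$.
Finally, join the two new half-edges and add the resulting one-dimensional state to the edge~$e$.
This changes no constraint code, and it yields a realization of~$\cC$ on~$G$ within the bounds $(\sigma,\kappa)$.
\qed

\end{document}
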